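# Arbitrarily Many Limit Cycles for Hybrid Systems of Bounded Degree

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Poincaré–Bendixson theorem of Clark, Bloch and Colombo concerns planar hybrid systems whose impact surface is an interval. For the radial vector field and algebraic data, it bounds the number of limit cycles in terms of the degree. We show that no such bound holds if the interval is replaced by a closed curve and all other hypotheses are kept. We fix the field $\dot z=z$ and one polynomial impact map. For every $k$ we find a closed analytic impact curve, contained in an algebraic curve of degree at most $2560$, that produces at least $k$ hyperbolic stable limit cycles, each with at most $C^k$ impacts. The examples come from analytic circle diffeomorphisms satisfying a polynomial equation of bidegree at most $(128,128)$. We prove that these diffeomorphisms can have arbitrarily many attracting cycles, and that their rescaled return maps uniformly approximate every increasing homeomorphism of an interval.

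## 1. Introduction

The Poincaré–Bendixson theorem says that a bounded planar trajectory which stays away from equilibria approaches a periodic orbit. The next question, which goes back to Hilbert's sixteenth problem, is whether the number of isolated periodic orbits is controlled by the degree of the equations.

Both questions make sense for hybrid systems, in which a flow is interrupted by an impact map $\Delta$ whenever it reaches a curve $S$. Clark, Bloch and Colombo [3] answered the first when $\Delta$ is injective, the flow is transverse to $S$ and $\Delta(S)$, and the relevant part of $S$ is an interval. In a compact invariant region without equilibria, every limit set is then a periodic orbit with at most two impacts. For the radial field and algebraic data, this also answers the second question (Proposition 2.2).

The interval hypothesis is justified in [3] by an example in which $S$ is a circle and the return map is an irrational rotation. That example leaves room for a natural extension. For analytic data on a closed curve, the return map is an analytic circle diffeomorphism. Such a map has finitely many isolated cycles, all of the same period, and one might expect the degree still to bound their number.

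There is evidence for this expectation. Yakobson [9] proved such a bound for circle diffeomorphisms given by trigonometric polynomials. The question of extending it to diffeomorphisms with an algebraic graph is, as we recall it, due to Arnold [1], and we know of no earlier answer. Polynomial hybrid systems can have infinitely many periodic orbits, as in the logistic example of [3] and the chaotic example of Llibre and Santana [5], but the return maps there are not homeomorphisms.

In this work we show that the extension is false. Algebraic circle diffeomorphisms of bidegree at most $(128,128)$ can have arbitrarily many hyperbolic attracting cycles, and at least $c\log q$ of period $q$ for infinitely many $q$. Moreover, their rescaled return maps come uniformly close to any increasing homeomorphism of an interval (Theorem 5.1). It follows that, for one linear vector field and one polynomial impact map, closed impact curves of bounded degree produce arbitrarily many stable limit cycles (Theorem 5.2).

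The construction starts from a circle homeomorphism with one quadratic point and one square-root point. An interval that passes very close to one of these points is distorted by $x^2$, by $1-(1-x)^2$, or by an inverse of these maps. We show that the rotation number and the positions of the two points can be chosen to spell any word in these four letters. Longer words need longer periods, but no increase in degree.

Several ingredients have precedents. Widely separated gaps are familiar from circle maps with a flat interval [4]. Martens [6] studied renormalizations as compositions of rescaled pieces of a power map. Density of rescaled iterates is a form of universal dynamics, known for diffeomorphisms in higher dimension [8] and for semigroup actions on the interval [2]. Here it occurs in a finite-dimensional family of circle diffeomorphisms.

Section 2 recalls the hybrid setting and reduces the problem to circle maps. Section 3 studies the group generated by the two quadratic maps above. Section 4 realizes each element of this group as a limit of return maps. Section 5 proves the main theorems.

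## 2. Hybrid Dynamical Systems

Following [3], a planar hybrid system is a tuple $(\mathcal X,S,f,\Delta)$ with dynamics
$$\dot z=f(z)\quad (z\notin S),\qquad z^+=\Delta(z^-)\quad(z^-\in S).$$
Here $\mathcal X\subset\mathbb R^2$ is open and connected, $S$ is a regular level set of a $C^1$ function on $\mathcal X$, and $f$ and $\Delta:S\to\mathcal X$ are $C^1$. We assume $\overline{\Delta(S)}\cap S=\emptyset$. These assumptions imply (H.1)–(H.6) and (C.1) of [3].

The *Poincaré map* $P$ sends $z\in S$ to the first point at which the trajectory of $\Delta(z)$ meets $S$. A *limit cycle* is an isolated periodic orbit. A cycle with $q$ impacts is *hyperbolic stable* if $|(P^q)'|<1$ at its impact points.

**Theorem 2.1** ([3, Theorem 4.4]). *Suppose that*

- *(C.2) $\Delta$ is injective;*
- *(C.3) $F\subset\mathcal X$ is compact, forward invariant and contains no zero of $f$;*
- *(C.4) $F\cap S$ is diffeomorphic to an interval;*
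- *(C.5) $f$ is transverse to $F\cap S$ and to $\Delta(F\cap S)$.*

*Then the limit set of every point of $F$ is a periodic orbit with at most two impacts.*

From now on we identify $\mathbb R^2$ with $\mathbb C$.

**Proposition 2.2.** *Let $f(z)=z$, let $\Delta$ be a real polynomial map of degree at most $d$, and let $S$ lie on an algebraic curve of degree at most $d$. Under (C.2)–(C.5), the number of limit cycles in $F$ is bounded in terms of $d$.*

*Proof.* Let $Z\supset S$ be the algebraic curve, with a reduced equation. It has at most $d^2$ singular points. We may therefore ignore cycles through these points or through the two ends of $F\cap S$.

Any other cycle has impact points $z_1,z_2$, possibly equal, by Theorem 2.1. This pair belongs to
$$V=\{(z_1,z_2)\in Z\times Z:\ \det(\Delta(z_1),z_2)=\det(\Delta(z_2),z_1)=0\}.$$
By transversality, nearby points of $V$ also come from periodic orbits. So a limit cycle gives an isolated point of $V$. The number of connected components of a real algebraic set is bounded in terms of the ambient dimension and the degrees of its equations [7]. ∎

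Let $\mathbb P=\mathbb R\cup\{\infty\}$, identified with the unit circle by $x\mapsto(1+ix)/(1-ix)$. All circle homeomorphisms below preserve orientation.

**Definition 2.3.** The class $\mathcal A(m,n)$ consists of the real-analytic diffeomorphisms $g$ of $\mathbb P$ that satisfy $\Phi(x,g(x))=0$ for some nonzero polynomial $\Phi(x,y)$ of degree at most $m$ in $x$ and at most $n$ in $y$.

All our examples use the data
$$\mathcal X=\mathbb C\setminus\{0\},\qquad f(z)=z,\qquad \Delta(z)=\tfrac1{32}\,z\,\bigl(1+i(|z|^2-2)\bigr)^8. \tag{1}$$
Only the impact curve varies.

**Proposition 2.4.** *For each $g\in\mathcal A(128,128)$ there is an analytic simple closed curve $S$, contained in an algebraic curve of degree at most $2560$, with the following properties. The system (1) satisfies (C.2), (C.3) and (C.5) on the closed annulus $F$ between $\Delta(S)$ and $S$, and its Poincaré map is analytically conjugate to $g$.*

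*Proof.* On the unit circle write $g(w)=we^{i\beta(w)}$. The displacement $\beta$ has oscillation less than $2\pi$, so we can choose it with $|\beta|<2\pi$. Put
$$t(w)=\tan(\beta(w)/8)\in(-1,1),\qquad \rho(w)=\sqrt{2+t(w)},\qquad S=\{\rho(w)w:|w|=1\}.$$
Then $S$ is the regular zero set of $|z|^2-2-t(z/|z|)$, and it lies in $1<|z|<\sqrt3$.

The point $\Delta(\rho(w)w)$ has direction $g(w)$ and modulus less than $1$. Hence $\Delta$ is injective on $S$, and $S$ and $\Delta(S)$ are disjoint analytic radial graphs. This gives (C.2), (C.3), (C.5) and the conjugacy.

The pair $(w,g(w))$ satisfies a nonzero complex polynomial $\Psi$ of bidegree at most $(128,128)$. Also $g(w)=w(1+it)^4/(1-it)^4$. Substitute $w=z/\rho$ and $t=\rho^2-2$ in $\Psi$, and multiply by $\rho^{256}(1-it)^{512}$. The result is a nonzero polynomial $N(z,\rho)$ of degree at most $1280$. The product $N(z,\rho)N(z,-\rho)$ is a polynomial in $z$ and $\rho^2=z\bar z$. It is nonzero, has degree at most $2560$ in $(z,\bar z)$, and vanishes on $S$. Its real or imaginary part defines the required curve. ∎

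## 3. Preliminary Results for Maps of the Interval

Let $\mathcal H$ be the group of increasing homeomorphisms of $[0,1]$, with the uniform topology. Composition and inversion are continuous, and pointwise convergence to an element of $\mathcal H$ is uniform. The same facts hold for circle homeomorphisms.

For $\alpha>0$ put
$$L_\alpha(x)=x^\alpha,\qquad R_\alpha(x)=1-(1-x)^\alpha.$$
Write $L=L_2$ and $R=R_2$, and let $\Gamma\subset\mathcal H$ be the group they generate. Products and integer powers denote composition.

**Lemma 3.1.** *There is a constant $C_1$ such that, for every $N\ge1$, some word $W\in\Gamma$ of length at most $C_1N$ has the following property: $W(x)-x$ takes nonzero values of alternating signs at $N+1$ successive points of $(0,1)$.*

*Proof.* Use the coordinates $v=-\log x$ and $y=\log_2v$. The map $L$ is $v\mapsto2v$, or $y\mapsto y+1$. The map $R$ is $v+O(1)$ as $v\to\infty$, and $v^2(1+O(v))$ as $v\to0$. So $\gamma=R^{-1}LRL^{-1}$ is $v+O(1)$ as $v\to\infty$, and $2^{-1/2}v(1+O(v))$ as $v\to0$. In the coordinate $y$ this gives a constant $C_0$ with
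$$\Bigl|\gamma^e(y)-y+\tfrac e2\,\mathbf 1_{\{y<0\}}\Bigr|\le C_0\,2^{-|y|}\qquad(y\in\mathbb R,\ e\in\{1,2,-2\}). \tag{2}$$

Fix an integer $m\ge2$ with $8C_02^{-m}<1/4$. Let $e_0=1$ and $e_i=2(-1)^i$ for $i\ge1$, so that $e_0+\dots+e_j=(-1)^j$. Set
$$\gamma_i=L^{-2mi}\gamma^{e_i}L^{2mi},\qquad W=\gamma_N\cdots\gamma_1\gamma_0.$$
After adjacent powers of $L$ are cancelled, $W$ has length at most $(4m+8)N+4$.

Follow the point $y_j=-(2j+1)m$, where $0\le j\le N$. Suppose its current image is within distance $1$ of $y_j$. By (2), $\gamma_i$ moves it by $-e_i/2$ if $i\le j$ and by $0$ if $i>j$, with an error of at most $2C_02^{-|2(i-j)-1|m}$. These errors have sum less than $1/4$, and the partial sums of the main terms are $\pm1/2$. By induction the point does stay within distance $1$ of $y_j$, and
$$\bigl|W(y_j)-y_j+\tfrac12(-1)^j\bigr|<\tfrac14 .$$
Thus the signs alternate. ∎

**Lemma 3.2.** *The group $\Gamma$ is dense in $\mathcal H$.*

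*Proof.* In the coordinate $v$, the map $g_j=R^{-j}LR^j$ satisfies $g_j(v)/v\to2^{2^{-j}}$ as $v\to0$. Hence $L^ng_jL^{-n}\to L_\alpha$ as $n\to\infty$, with $\alpha=2^{2^{-j}}$. The closed group $\overline\Gamma$ therefore contains every $L_\alpha$. By the symmetry $x\mapsto1-x$, it contains every $R_\alpha$.

In the coordinate $v$, the flow $t\mapsto R_{e^t}$ has generator
$$\psi(v)=(e^v-1)\log(1-e^{-v})=-1+\tfrac12e^{-v}+O(e^{-2v})\qquad(v\to\infty).$$
Conjugating by $L_\alpha$ shows that $\overline\Gamma$ contains the flow of $\psi(\alpha v)/\alpha$.

Fix $0<v_1<\dots<v_n$, and suppose that $\sum_i b_i\psi(\alpha v_i)=0$ for all $\alpha>0$. Letting $\alpha\to\infty$ gives $\sum b_i=0$. If some $b_i$ were nonzero, the first such index would then contribute a term $\frac12b_ie^{-\alpha v_i}$ dominating all the others. So all $b_i$ vanish, and the vectors $(\psi(\alpha v_i))_{i\le n}$ span $\mathbb R^n$.

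By the inverse function theorem, every orbit of $\overline\Gamma$ on increasing $n$-tuples is open. The space of these tuples is connected, so the action is transitive. Thus any element of $\mathcal H$ agrees with an element of $\overline\Gamma$ on any given finite set, and density follows by monotonicity. ∎

## 4. Construction of the Poincaré Maps

### 4.1. The word of a marked rotation

A *pattern* consists of coprime integers $p,q$ with $1<p<q-1$, and two *markers* $c,s\in(0,p/q)\setminus\frac1q\mathbb Z$. Let $\theta_n\in[0,1)$ be the fractional part of $np/q$. A marker is *exposed at time* $n$, for $1\le n<q$, if no $\theta_m$ with $1\le m<n$ lies between it and $\theta_n$ in $(0,1)$.

At each time $n$ the marker $c$, if exposed, writes the letter $L$ when $c<\theta_n$ and the letter $R$ when $c>\theta_n$. Then the marker $s$, if exposed, writes $L^{-1}$ when $s<\theta_n$ and $R^{-1}$ when $s>\theta_n$. The *value* of the pattern is the element of $\Gamma$ obtained by applying the letters in the order in which they are written.

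**Lemma 4.1.** *Every element of $\Gamma$ given by a word of length $\ell$ is the value of a pattern with $q\le2^{6\ell+14}$.*

*Proof.* We choose $\alpha=p/q$ by successive Farey subdivisions, starting from $0/1<\alpha<1/1$. Suppose the current Farey interval is $p_1/q_1<\alpha<p_2/q_2$, and put $n=q_1+q_2$. The points $\theta_0,\dots,\theta_{n-1}$ cut $\mathbb R/\mathbb Z$ into the arcs
$$A_i=(\theta_i,\theta_{i+q_1})\quad(0\le i<q_2),\qquad B_i=(\theta_{i+q_2},\theta_i)\quad(0\le i<q_1),$$
of lengths $q_1\alpha-p_1$ and $p_2-q_2\alpha$. This classical description is preserved by each of the two possible steps.

*Step A.* Require $\alpha$ to exceed the mediant $(p_1+p_2)/n$. The points $\theta_{n+i}$, $0\le i<q_2$, split the arcs $A_i$ in turn. The left part of $A_i$ is the new $A_i$, and its right part is the new $B_{q_1+i}$.

*Step B.* Require $\alpha$ to be less than the mediant. The points $\theta_{n+i}$, $0\le i<q_1$, split the arcs $B_i$ in turn. The right part of $B_i$ is the new $B_i$, and its left part is the new $A_{q_2+i}$.

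We stop by taking $\alpha$ equal to the current mediant. A marker is exposed exactly when its arc is split, and we are free to choose the part that contains it.

Arrange the markers in two queues, $A$ and $B$, according to the type of their arcs. Order each queue by the index of the arc, with $c$ first in case of a tie. A step then processes the corresponding queue in order. Each marker in it either stays or moves to the back of the other queue. It writes $L$ if it ends in $A$ and $R$ if it ends in $B$, with inverse letters for $s$. Below, letters are listed in the order written.

At time $1$ both markers lie in $A_0=(0,\alpha)$, and their letters cancel. Make a step A in which $c$ stays and $s$ moves. This writes $L,R^{-1}$ and reaches the first of the two states
$$\Sigma_+:\ c\in A,\ s\in B,\qquad\qquad \Sigma_-:\ s\in A,\ c\in B.$$
In $\Sigma_+$ we can write $L$ or $R^{-1}$ in one step without changing state. In $\Sigma_-$ we can likewise write $L^{-1}$ or $R$.

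We can pass from $\Sigma_+$ to $\Sigma_-$ without changing the value:

1. Write $R^{-1},L,R^{-1}$ in three steps.
2. Make a step A in which $c$ moves. This writes $R$, and queue $B$ becomes $(s,c)$.
3. Make a step B in which $s$ moves and $c$ stays. This writes $L^{-1},R$.

The six letters $R^{-1},L,R^{-1},R,L^{-1},R$ cancel. Exchanging the roles of $c$ and $s$ gives the passage from $\Sigma_-$ to $\Sigma_+$.

Any letter can therefore be appended in at most six steps. Append $R,L^{-1}$ to cancel the initial letters, and then append the given word. This uses at most $6\ell+13$ steps in all. Each step at most doubles $q_1+q_2$, which starts at $2$. Both kinds of step occur, so $p\ne1,q-1$. ∎

### 4.2. Existence of a periodic orbit with a given pattern

For $a\in[-1,1]$ and $e\in\{2,\frac12\}$, let $\Pi_{a,e}$ be the map $x\mapsto\operatorname{sgn}(x-a)|x-a|^e$, followed by the increasing affine map that makes it fix $-1$ and $1$. It is a homeomorphism of $\mathbb P$ depending continuously on $a$.

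Fix a pattern and a number $r\in(\frac12,1)$. A *configuration* is a tuple $\mathbf x$ of points $-1=x_1<\dots<x_q=1$. Label its complementary arcs by
$$J_0=\mathbb P\setminus[-1,1],\qquad J_n=(x_i,x_{i+1})\quad\text{if }\theta_n=i/q,\ 1\le n<q.$$
To a marker in $((i-1)/q,i/q)$ associate the point $x_i$, and call the two resulting points $x_c$ and $x_s$. The arcs and marked points are then ordered in the same way as the points $\theta_n$ and the markers.

Define a homeomorphism $T_{\mathbf x}=M\circ\Lambda\circ h$ of $\mathbb P$ as follows.

- $h=\Pi_{b,1/2}\circ\Pi_{a,2}$, where $a=x_c$ and $b=\Pi_{a,2}(x_s)$.
- $\Lambda$ is the identity outside $(-1,1)$, maps $h(J_{q-1})$ affinely onto $(-r,r)$, and is affine on the two remaining intervals. These are nondegenerate because $1<p<q-1$.
- $M(x)=-r/x$. This involution exchanges $(-r,r)$ with $J_0$, and $[-1,-r]$ with $[r,1]$.

**Lemma 4.2.** *There is a configuration for which $T_{\mathbf x}(J_n)=J_{n+1}$ for all $n$ modulo $q$. In particular, $J_1=(-r,r)$.*

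*Proof.* We have $T_{\mathbf x}(J_{q-1})=J_0$. So the points $T_{\mathbf x}(x_i)$, in increasing order, form a new configuration $\mathbf x'$ depending continuously on $\mathbf x$. Since cyclic order is preserved, its arcs are $J'_{n+1}=T_{\mathbf x}(J_n)$. In particular $J_1'=(-r,r)$.

The possible maps $h$ lie in a compact family of homeomorphisms. The slopes of $\Lambda$ are at least $(1-r)/2$, and $M'\ge r$ where $r\le|x|\le1$. Hence for each $\delta>0$ there is $\omega(\delta)>0$, independent of $\mathbf x$, such that
$$|J_n|\ge\delta\ \Longrightarrow\ |J'_{n+1}|\ge\omega(\delta)\qquad(1\le n\le q-2).$$
Put $\delta_1=1/q$ and $\delta_{n+1}=\min\{1/q,\omega(\delta_n)\}$. The configurations with $|J_n|\ge\delta_n$ for $1\le n<q$ form a nonempty compact convex set, which $\mathbf x\mapsto\mathbf x'$ maps into itself. Brouwer's theorem gives a fixed point. ∎

For each $r$, choose such a configuration and call the resulting map $T_r$.

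### 4.3. The limit of the return map

If $g$ is an increasing homeomorphism between bounded intervals $I$ and $g(I)$, let $[g]_I\in\mathcal H$ be the map obtained by rescaling both intervals affinely to $[0,1]$. Then
$$[g_2\circ g_1]_I=[g_2]_{g_1(I)}\circ[g_1]_I .$$

For $I=(u,u')$, the map $[\Pi_{a,e}]_I$ depends only on $e$ and $\tau=(a-u)/(u'-u)$. It is continuous in $\tau$, and
$$[\Pi_{a,e}]_I\longrightarrow
\begin{cases}L_e,&\tau\to0,\\ R_e,&\tau\to1,\\ \mathrm{id},&|\tau|\to\infty.\end{cases} \tag{3}$$
In particular these rescaled maps are equicontinuous. So for varying $a$ and varying intervals $J\subset I$,
$$|J|/|I|\to1\quad\Longrightarrow\quad|\Pi_{a,e}(J)|/|\Pi_{a,e}(I)|\to1. \tag{4}$$

**Proposition 4.3.** *If the pattern has value $W$, then $[T_r^q]_{J_1}\to W$ uniformly as $r\to1$.*

*Proof.* The pattern is fixed throughout, and all limits are as $r\to1$. For $1\le n<q$, let $I_n$ be the component of $[-1,1]\setminus(J_1\cup\dots\cup J_{n-1})$ containing $J_n$. We first show that
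$$|J_n|/|I_n|\to1. \tag{5}$$

For $n=1$ the ratio is $r$. Assume (5) for some $n\le q-2$, and let $I_n^*$ be the component of $I_n\setminus J_{q-1}$ containing $J_n$. Then $|J_n|/|I_n^*|\to1$. The map $T_r$ sends $J_{q-1},J_0,\dots,J_{n-1}$ to $J_0,\dots,J_n$, so $T_r(I_n^*)=I_{n+1}$. On $I_n^*$ it is the composition of two power maps, an affine map, and the restriction of $M$ to a subinterval of $[-1,-r]$ or $[r,1]$. On these two intervals $M'\to1$ uniformly. By (4), we obtain (5) for $n+1$.

Next we locate a marked point relative to $J_n$. If its marker is exposed at time $n$, the point lies in $I_n\setminus J_n$. By (5), its distance to $J_n$ is $o(|J_n|)$.

If the marker is not exposed, the point is separated from $J_n$ by an arc $J_m$ adjacent to $I_n$, with $1\le m<n$. All arcs between $J_m$ and $J_n$ have index greater than $n$, so $J_n\subset I_m\setminus J_m$. By (5), $|J_n|=o(|J_m|)$. Hence the distance from the point to $J_n$, divided by $|J_n|$, tends to infinity.

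By (4), the relations (5) also hold for the image of the configuration under $\Pi_{a,2}$. The same two alternatives therefore describe the position of $b$ relative to $\Pi_{a,2}(J_n)$. Now (3) shows that $[h]_{J_n}$ converges to the composition $w_n$ of the letters written at time $n$, with $w_n=\mathrm{id}$ if there are none. Consequently
$$[T_r]_{J_n}\to w_n\quad(1\le n\le q-2),\qquad[\Lambda\circ h]_{J_{q-1}}\to w_{q-1}.$$

It remains to account for the passage through $J_0$. The map $h$ preserves $J_0$, and $\Lambda$ is the identity there. So on $J_{q-1}$,
$$T_r^2=(M\circ h\circ M)\circ(\Lambda\circ h).$$
Both marked points lie to the left of $J_1=(-r,r)$, so $a,b\to-1$. The maps $\Pi_{-1,2}$ and $\Pi_{-1,1/2}$ are inverse to each other, so $h\to\mathrm{id}$ on $\mathbb P$. Since $M$ tends to the involution $-1/x$, we get $[M\circ h\circ M]_{J_1}\to\mathrm{id}$. Composing these limits gives $w_{q-1}\circ\dots\circ w_1=W$. ∎

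### 4.4. Smoothing with bounded degree

**Lemma 4.4.** *Every map $T_{\mathbf x}$ is a uniform limit of elements of $\mathcal A(128,128)$.*

*Proof.* Inversion exchanges $\mathcal A(m,n)$ and $\mathcal A(n,m)$. A composition of elements of $\mathcal A(m,n)$ and $\mathcal A(m',n')$ lies in $\mathcal A(mm',nn')$, by multiplicativity of the degrees of field extensions. Orientation-preserving Möbius maps lie in $\mathcal A(1,1)$. It therefore suffices to approximate $h$ from $\mathcal A(8,8)$ and $\Lambda$ from $\mathcal A(16,16)$.

For $0<\delta<1$, put
$$Q_\delta(x)=x\sqrt{\frac{x^2+\delta}{1+\delta x^2}}.$$
The square root is positive and increasing in $|x|$, so $Q_\delta'>0$ on $\mathbb R$. The identity $Q_\delta(1/x)=1/Q_\delta(x)$ shows that $Q_\delta$ is also an analytic diffeomorphism at infinity. Thus $Q_\delta\in\mathcal A(4,2)$, and $Q_\delta(x)\to x|x|$ as $\delta\to0$. The map $h$ is composed of $x|x|$, its inverse, and affine maps. So it is a limit of elements of $\mathcal A(8,8)$.

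The map $\Lambda$ has at most four breaks in $\mathbb R$. It is thus a composition of affine maps and at most four maps of the form $\max(x,\lambda x)$ or $\min(x,\lambda x)$, with $\lambda>0$ and $\lambda\ne1$. For $0<2\delta<|\lambda-1|$, consider the curve
$$(y-x)(y-\lambda x)=\delta(1+x^2y^2)$$
in $\mathbb P\times\mathbb P$. Its discriminants with respect to $y$ and $x$ are
$$D_1(x)=4\delta\lambda x^4+\bigl((\lambda-1)^2-4\delta^2\bigr)x^2+4\delta,$$
$$D_2(y)=4\delta y^4+\bigl((\lambda-1)^2-4\delta^2\bigr)y^2+4\delta\lambda .$$
Both are positive on $\mathbb R$ and have positive leading coefficient. The real curve is therefore an unramified double cover of each factor.

Since $\sqrt{D_1(x)}/x^2$ is analytic at infinity, each of the two branches
$$y=\frac{(1+\lambda)x\pm\sqrt{D_1(x)}}{2(1-\delta x^2)}$$
defines an analytic map $\mathbb P\to\mathbb P$. Both maps are coverings, and together they have two sheets, so both are diffeomorphisms. As $\delta\to0$ they tend pointwise on $\mathbb R$ to $\max(x,\lambda x)$ and $\min(x,\lambda x)$. For small $\delta$ they therefore preserve orientation and belong to $\mathcal A(2,2)$, and the convergence is uniform on $\mathbb P$. Composing at most four of them approximates $\Lambda$ from $\mathcal A(16,16)$. ∎

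## 5. Number and Stability of Periodic Orbits

**Theorem 5.1.** *There is an absolute constant $C$ for which the following hold.*

1. *For every $k\ge1$, some $g\in\mathcal A(128,128)$ has at least $k$ distinct hyperbolic attracting cycles, of a common period $q\le C^k$.*
2. *For every $\varphi\in\mathcal H$ and $\varepsilon>0$, there are $g\in\mathcal A(128,128)$, an integer $q$ and a compact interval $J\subset\mathbb R$ such that $J,g(J),\dots,g^{q-1}(J)$ are pairwise disjoint and, in the affine coordinate in which $J=[0,1]$,*
$$\sup_{x\in[0,1]}|g^q(x)-\varphi(x)|<\varepsilon .$$

*Proof.* (1) Take the word $W$ of Lemma 3.1 with $N=2k$. By Lemma 4.1, it is the value of a pattern with $q\le2^{12C_1k+14}\le C^k$. By Proposition 4.3, we can fix $r$ so that $T_r^q(x)-x$ alternates strictly in sign at $2k+1$ points of $J_1$. Let $J\subset J_1$ be a compact interval containing these points. The sets $J,T_r(J),\dots,T_r^{q-1}(J)$ are pairwise disjoint, and $T_r^q(J)\subset J_1$.

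These properties persist under small uniform perturbations. By Lemma 4.4, they hold for some $g\in\mathcal A(128,128)$.

Let $g_t$ be $g$ followed by the rotation through the angle $t$. Rotations are Möbius maps, so $g_t\in\mathcal A(128,128)$. In an angular coordinate, $\partial_tg_t^q>0$. Hence the pairs $(x,t)$ with $g_t^q(x)=x$ form a smooth curve, and the critical points of its projection to $t$ are the pairs with $(g_t^q)'(x)=1$. By Sard's theorem, there are arbitrarily small $t$ for which all fixed points of $g_t^q$ are hyperbolic. Replace $g$ by such a map.

There are now $k$ disjoint subintervals of $J$ across which $g^q(x)-x$ passes from positive to negative. Each contains a fixed point of $g^q$ with multiplier in $(0,1)$. Since $J,g(J),\dots,g^{q-1}(J)$ are disjoint, these points have least period $q$ and lie on different cycles.

(2) By Lemma 3.2, choose $W\in\Gamma$ close to $\varphi$. By Lemma 4.1 and Proposition 4.3, choose a pattern and $r$ with $[T_r^q]_{J_1}$ close to $W$. Take a compact interval $J\subset J_1$ with $|J|/|J_1|$ close to $1$. Then $T_r$ has the required properties on $J$. They persist under small uniform perturbations, so Lemma 4.4 supplies $g$. ∎

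**Theorem 5.2.** *Let $f$ and $\Delta$ be given by (1). For every $k\ge1$ there is an analytic simple closed curve $S$, contained in an algebraic curve of degree at most $2560$, such that:*

1. *on the closed annulus $F$ between $\Delta(S)$ and $S$, the hybrid system satisfies every hypothesis of Theorem 2.1 except (C.4);*
2. *the annulus $F$ contains at least $k$ hyperbolic stable limit cycles, each with at most $C^k$ impacts.*

*Proof.* Apply Proposition 2.4 to the diffeomorphism of Theorem 5.1(1). Distinct cycles of the Poincaré map give distinct periodic orbits, and the conjugacy preserves periods and multipliers. ∎

**Remark 5.3.** The Poincaré maps in Theorem 5.2 have rational rotation number, so every trajectory in $F$ still approaches a periodic orbit. The part of Theorem 2.1 that fails is the bound on the number of impacts, and the bound of Proposition 2.2 fails with it.

**Remark 5.4.** We have not tried to minimize the numbers $128$ and $2560$. Theorem 5.1 gives at least $\log q/\log C$ attracting cycles of period $q$ along a sequence $q\to\infty$. We do not know whether this logarithmic rate is optimal for a fixed degree.
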